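# A SHORT CONVERGENCE PROOF FOR A SCALED TRUST REGION METHOD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The piecewise-linear trust region algorithm PLTR of Chen and Meyer applies to multicommodity flow problems with convex, continuously differentiable arc costs. We give a short, self-contained proof of their main theorem, which states that every accumulation point of the iterates is optimal. As in the original, neither bounded iterates nor Lipschitz gradients are assumed. The proof consists of one local estimate and one potential function, the distance to the accumulation point plus a multiple of the objective gap. It needs no continuity theory for the subproblems and no estimate of the interpolation error. It also covers the radius updates exactly as they were printed, under which a lower bound on the radius used in the original proof can fail.

## 1. Introduction

Scaled piecewise-linear approximation splits a convex multicommodity flow problem into linear single-commodity problems. Algorithm PLTR of [Chen and Meyer 86] combines this approximation with a rectangular trust region. The main result of that paper (Theorem 4.7) is that, for convex and continuously differentiable costs, every accumulation point of the iterates is optimal. We give a simpler proof under the same hypotheses.

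The original proof passes through the Karush-Kuhn-Tucker conditions, $o(\alpha)$ estimates relating the objective to its two approximations, continuity of the optimal value of a subproblem, and a locally uniform bound on an improvement ratio. Three of its lemmas are justified by analogy with [Meyer 85]. It also takes the radius at each new point to be at least a fixed threshold. This property is built into some later methods, such as that of [Martínez and Santos 95], but the printed rules of PLTR do not ensure it (see section 5).

Without such a threshold, the usual route is that of general trust region theory [Moré 83], [Burke, et al. 90], [Conn, et al. 00]. One introduces a criticality measure, compares the step with a Cauchy step, shows that the measure vanishes along a subsequence, and then argues a second time to reach the other accumulation points. The recent treatment of unconstrained problems in [Rieussec and Bastin 26] retains these two stages. For convex-composite problems, [Burke and Engle 18] passes to the limit in the subproblems by epi-convergence.

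The proof below has one stage and uses no criticality measure. Near a non-optimal point, we compare every subproblem with a step toward one fixed feasible point, so that no optimal value function has to be studied. A potential function then does three jobs: it keeps the iterates near the point, rules out line-search steps, and bounds the number of moves.

The ingredients have well-known precedents. Steps toward a feasible point go back to [Frank and Wolfe 56], and the acceptance of small steps is standard in trust region theory. The idea that objective decrease pays for distance travelled appears in [Moré 83], in [Conn, et al. 00, Theorem 6.4.6], and in the capture argument of [Absil, et al. 05]. Adding a distance to the objective is the device of [Ekeland 74] and [Caristi 76]. Our contribution is to arrange these ideas into a single short argument for PLTR. No result from these papers is used.

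## 2. The Multicommodity Problem

Let $A$ be the node-arc matrix of a network with $n$ arcs that carries $k$ commodities. Commodity $q$ has supply-demand vector $b_q$ and flow vector $x_q=(x_{q1},\dots,x_{qn})$. Each arc cost $f_j:R\to R$ is convex and continuously differentiable. We use the notation

$f(x):=\sum_{j=1}^n f_j(x_{1j}+\cdots+x_{kj})$ (objective);

$\Omega:=\{x\in R^{kn}_+ \mid Ax_q=b_q,\ q=1,\dots,k\}$ (feasible set);

$e_{qj}$ (unit vector for the variable $x_{qj}$);

$\Lambda_\alpha:=\{d\in R^{kn}\mid |d_{qj}|\le\alpha_q \text{ for all } q,j\}$ (trust region with radius vector $\alpha\in R^k$).

The problem is

$$\min f(x)\quad s.t.\quad x\in\Omega. \tag{MCP}$$

The set $\Omega$ is closed and convex, and may be unbounded. Inequalities and maxima of vectors are taken componentwise.

## 3. The Scaled Approximation

For $\sigma>0$, the scaled separable approximation of $f(x+d)-f(x)$ in [Chen and Meyer 86] can be written as a sum of difference quotients of $f$:

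$$h^S(d,\sigma,x):=\sum_{q,j}\frac{f(x+\sigma d_{qj}e_{qj})-f(x)}{\sigma}.$$

This function is continuous in $(d,x)$ and vanishes at $d=0$. We need two further properties, the second of which was observed by Chen and Meyer.

**Lemma 3.1** For $s,\sigma>0$, we have $h^S(sd,\sigma,x)=s\,h^S(d,s\sigma,x)$. Moreover, $h^S(d,\sigma,x)$ is nondecreasing in $\sigma$ and tends to $\nabla f(x)\cdot d$ as $\sigma\to0^+$.

**Proof:** The identity is immediate from the definition. The rest holds because each summand is a difference quotient at $0$ of the differentiable convex function $\sigma\mapsto f(x+\sigma d_{qj}e_{qj})$. □

The piecewise-linear approximation $h^{PL}$ is obtained by interpolating each summand, as a function of $d_{qj}$, on a uniform mesh of $[-\alpha_q,\alpha_q]$ that contains $0$. Chords of a convex function lie above its graph, so

$$\nabla f(x)\cdot d\ \le\ h^S(d,\sigma,x)\ \le\ h^{PL}(d,\sigma,x)\qquad\text{for } d\in\Lambda_\alpha. \tag{1}$$

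Both approximations are sums of terms $h^S_q$ and $h^{PL}_q$ that involve only commodity $q$.

## 4. The Algorithm and Its Convergence

We restate the algorithm with its original step numbers. Each pass through step 2 counts as one iteration $i=0,1,\dots$, whether or not the point moves.

**Algorithm PLTR**

**step 0:** Choose $0<\gamma_1<\gamma_2<1$, $\ 0<\underline\alpha<\alpha^0$, $\ 0<\rho_0<\rho_1<1<\rho_2<\rho_3$, $\ 0<\eta_0<1$, $\ 0<\sigma^0<\bar\sigma$, and a positive integer $L$.

**step 1:** Choose $x^0\in\Omega$.

**step 2:** Form the approximations at $x^i$ with scale factor $\sigma^i$. Call $d$ *admissible* if $x^i+d\in\Omega$ and $d\in\Lambda_{\alpha^i}$. For each $q$, start with mesh-size $\alpha^i_q$ and halve it until

$$\min h^{PL}_q\le\eta_0\min h^S_q \qquad (\eta\text{-test}),$$

both minima being over admissible $d$. Let $d^i$ minimize $h^{PL}$ over admissible $d$, and let $m_i\le0$ be the minimum value. Stop if $m_i=0$.

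**step 3:** Say that a displacement $d$ *passes* if

$$f(x^i+d)-f(x^i)\le\rho_0m_i .$$

If $d^i$ passes, go to step 4. Otherwise go to step 5.

**step 4:** Set $x^{i+1}=x^i+d^i$ and $\rho=(f(x^{i+1})-f(x^i))/m_i$. Update as follows and return to step 2.

| case | $\alpha^{i+1}$ | $\sigma^{i+1}$ |
|---|---|---|
| $\rho\le\rho_1$ | $\max\{\gamma_2\alpha^i,\underline\alpha\}$ | $\min\{2\sigma^i,\bar\sigma\}$ |
| $\rho_1<\rho\le\rho_2$ | $\max\{\gamma_1\alpha^i,\underline\alpha\}$ | $\sigma^i$ |
| $\rho_2<\rho\le\rho_3$ | $\alpha^i$ | $0.75\,\sigma^i$ |
| $\rho>\rho_3$ | $\alpha^i$ | $0.5\,\sigma^i$ |

**step 5:** Try up to $L$ line-search displacements $d$ with $x^i+d\in\Omega$. At the first that passes, set $x^{i+1}=x^i+d$ and $\alpha^{i+1}=\max\{\gamma_2\alpha^i,\underline\alpha\}$. If none passes, set $x^{i+1}=x^i$ and $\alpha^{i+1}=\gamma_2\alpha^i$. In both cases set $\sigma^{i+1}=\min\{2\sigma^i,\bar\sigma\}$ and return to step 2.

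**Remarks:**

1) Step 2 is finite. If $\min h^S_q=0$, the $\eta$-test holds at once, since $0$ is a mesh point. Otherwise it holds eventually, since the interpolants converge uniformly.

2) The stop in step 2 covers the case in which the ratio $\rho$ is undefined. It occurs only at an optimal point, by Lemma 4.1(a) below with $\bar x=x^i$. The convergence theorem concerns infinite runs, so we omit the stopping tolerance.

An iteration is *successful* if some displacement passes, and *null* otherwise. Clearly $0<\sigma^i\le\bar\sigma$, and $f(x^i)$ is nonincreasing. The admissible set is a product over the commodities, so (1) and the sum of the $\eta$-tests give

$$\nabla f(x^i)\cdot d^i\ \le\ m_i\ \le\ \eta_0\,h^S(d,\sigma^i,x^i)\qquad\text{for every admissible } d. \tag{2}$$

We track the radius vector by one scalar. Let $t_i:=\gamma_2^{\,\nu}$, where $\nu$ is the number of null iterations since the radius was last set by a maximum with $\underline\alpha$ (or since the start, if it never was). Each such maximum lies between $\underline\alpha$ and $\alpha^0$, and so

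$$t_i\underline\alpha\le\alpha^i\le t_i\alpha^0,\qquad 0<t_i\le1. \tag{3}$$

A null iteration has $t_{i+1}=\gamma_2t_i$, and a successful one has $t_{i+1}\ge t_i$. We use the norm $\|d\|:=\max_{q,j}|d_{qj}|/\alpha^0_q$, for which (3) gives $\|d^i\|\le t_i$.

The next lemma describes the iterations near a non-optimal point.

**Lemma 4.1** If $\bar x\in\Omega$ is not optimal, there are $c,r>0$ such that, whenever $\|x^i-\bar x\|<r$,

(a) $m_i\le-ct_i$;

(b) if $t_i<r$, then $d^i$ passes.

**Proof:** Take $z\in\Omega$ with $f(z)<f(\bar x)$, and let $v:=z-\bar x$. By convexity, $\nabla f(\bar x)\cdot v<0$. By Lemma 3.1, $h^S(sv,\bar\sigma,\bar x)=s\,h^S(v,s\bar\sigma,\bar x)<0$ for small $s\in(0,1)$. Fix such an $s$ with $sv$ interior to $\Lambda_{\underline\alpha}$, and let $y:=\bar x+sv\in\Omega$. By continuity, there are $c,r>0$ such that

$$y-x\in\Lambda_{\underline\alpha}\quad\text{and}\quad \eta_0\,h^S(y-x,\bar\sigma,x)\le-c\qquad\text{whenever }\|x-\bar x\|<r.$$

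Since $\nabla f$ is continuous, we may reduce $r$ so that also

$$(\nabla f(u)-\nabla f(w))\cdot d\le(1-\rho_0)\,c\,\|d\|$$

for all $d$ and all $u,w$ within distance $2r$ of $\bar x$.

(a) The displacement $t_i(y-x^i)$ is admissible, by (3) and the convexity of $\Omega$. Hence (2) and Lemma 3.1 give

$$m_i\ \le\ \eta_0\,t_i\,h^S(y-x^i,t_i\sigma^i,x^i)\ \le\ \eta_0\,t_i\,h^S(y-x^i,\bar\sigma,x^i)\ \le\ -ct_i .$$

(b) Both $x^i$ and $x^i+d^i$ are within $2r$ of $\bar x$, so

$$\begin{aligned}
f(x^i+d^i)-f(x^i)&\le\nabla f(x^i+d^i)\cdot d^i &&\text{(convexity)}\\
&\le\nabla f(x^i)\cdot d^i+(1-\rho_0)\,ct_i &&\text{(choice of } r)\\
&\le m_i-(1-\rho_0)m_i=\rho_0m_i &&\text{((2) and (a)).}\quad\square
\end{aligned}$$

We can now prove the theorem of Chen and Meyer.

**Theorem 4.2** Let the costs $f_j$ be convex and continuously differentiable. Then every accumulation point $\bar x$ of the iterates of PLTR solves MCP.

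**Proof:** Since $\Omega$ is closed, $\bar x\in\Omega$. Since $f(x^i)$ is nonincreasing, $f(x^i)\ge f(\bar x)$ for all $i$. Suppose that $\bar x$ is not optimal, take $c$ and $r$ from Lemma 4.1, and define

$$V_i:=\|x^i-\bar x\|+\frac{2}{\rho_0c}\,\bigl(f(x^i)-f(\bar x)\bigr).$$

Both terms are nonnegative, and both tend to $0$ along a subsequence, so $V_N<r$ for some $N$. Consider any iteration with $V_i<r$. Lemma 4.1 applies to it.

If the iteration is null, then $t_i\ge r$ by (b). Thus

$$V_{i+1}=V_i,\qquad t_{i+1}\ge\gamma_2r .$$

If it is successful, then the test in step 3 and (a) give

$$2t_i\ \le\ \frac{2}{\rho_0c}\,\bigl(f(x^i)-f(x^{i+1})\bigr)\ \le\ V_i\ <\ r .$$

By (b), the step taken is therefore $d^i$. The first term of $V_i$ rises by at most $t_i$, while the second falls by at least $2t_i$. Thus

$$V_{i+1}\le V_i-t_i,\qquad t_{i+1}\ge t_i .$$

By induction, $V_i<r$ and $t_i\ge\tau:=\min\{t_N,\gamma_2r\}>0$ for all $i\ge N$. Each successful iteration from $N$ on lowers the nonnegative quantity $V_i$ by at least $\tau$, so there are only finitely many of them. All later iterations are null, and hence $t_i\to0$. This contradicts $t_i\ge\tau$. □

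**Remarks:**

1) The line-search points were only required to be feasible. They need not lie in the trust region.

2) The proof also covers the two variants of the $\eta$-test suggested by Chen and Meyer. Replacing $\min h^S_q$ by a lower bound preserves (2). The other variant skips the test whenever $f(x^i+d^i)-f(x^i)<-\epsilon$, for a fixed $\epsilon>0$. Since $f(x^i)\ge f(\bar x)$, only finitely many such $d^i$ pass, and we take $N$ beyond them. If such a $d^i$ fails, then $m_i\le\rho_0m_i<-\epsilon\le-\epsilon t_i$. So (a) still holds, provided that we choose $c\le\epsilon$. The right-hand inequality of (2) is used nowhere else.

## 5. An Example

The original proof relies on Remark 4 in section 4 of [Chen and Meyer 86], according to which the first radius at each new point is at least $\underline\alpha$. The last two cases of step 4 can violate this bound.

Send four units of one commodity over two parallel arcs, with $f_1(u)=(u-3)^2$, $f_2=0$ and $x^0=(0,4)$. Along $d=(u,-u)$, the objective changes by $-6u+u^2$, and $h^S=-6u+\sigma u^2$. Take

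$$\alpha^0=4,\quad \underline\alpha=3,\quad \sigma^0=\tfrac34,\quad \bar\sigma=2,\quad \gamma_2=\tfrac12,\quad \rho_0=0.9,\quad \rho_2=1.3 .$$

In both iterations below, $h^S$ is minimized at a point of the initial mesh, so the $\eta$-test holds at once.

(1) The first subproblem gives $u=4$ and $m_0=-12$. Passing requires a decrease of $10.8$, but $f(x^0)=9$ and $f\ge0$. The iteration is null for any line-search, and so $\alpha^1=2$ and $\sigma^1=\tfrac32$.

(2) The second subproblem gives $u=2$ and $m_1=-6$. The objective falls by $8$, so $\rho=\tfrac43>\rho_2$. The algorithm arrives at the non-optimal point $(2,2)$ with radius $2<\underline\alpha$.

Our proof allows this, since it asks only that $t_i$ not decrease at a successful iteration. It applies unchanged if the last two cases are amended to $\alpha^{i+1}=\max\{\alpha^i,\underline\alpha\}$, which would restore the bound.

## 6. Conclusions

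The convergence theorem for PLTR follows from the inequalities (2), the radius bounds (3), and one potential function. Apart from $h^{PL}\ge h^S$ and the $\eta$-test, the argument uses nothing about the accuracy of the interpolation.

The network structure entered the proof only in adding the $\eta$-tests to obtain (2). The same proof therefore applies to any convex, continuously differentiable $f$ on $R^{kn}$ and any closed convex $\Omega$, provided that $h^S$ is defined as in section 3 and the $\eta$-test is imposed on the whole subproblem. This includes the objectives $\sum_jf_j(c_j\cdot x)$ with general linear constraints that Chen and Meyer mention in their introduction.
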